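\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{A short convergence proof for an adaptive Hessian approximated stochastic gradient MCMC method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Markov chain Monte Carlo methods are often preconditioned with a matrix that is learned during the run. Wang, Deng and Lin learn this matrix by averaging limited memory BFGS approximations of the inverse Hessian. Their main theorem bounds its mean square error by the averaging step size plus the error of the approximations. The proof uses seven lemmas, an unrolled recursion and a summation by parts. In this work, we prove the same bound under the same assumptions with one boundedness lemma and one induction. The idea is to let the constant in the induction hypothesis carry the correction that comes from the Poisson equation. The assumption on the step sizes is then exactly what the induction step requires. The resulting bound is explicit, the step sizes need not be monotone, and only first moments of the Poisson solution are used. We also derive the consequence for posterior averages, and show by an example that the bias term cannot be removed.
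\end{abstract}

\section{Introduction}

Bayesian learning on large datasets calls for samplers that see only a small batch of data in each iteration. Stochastic gradient Langevin dynamics (SGLD) \cite{sgld} is the basic method of this kind. It moves slowly when the posterior is badly scaled or strongly correlated, and this has led to diagonal \cite{psgld} and quasi-Newton \cite{hamcmc} preconditioners.

Wang, Deng and Lin \cite{WDL} take as preconditioner a running average $G_k$ of limited memory BFGS (L-BFGS) matrices, with step sizes $\omega_k$. Their main theorem \cite[Theorem 1]{WDL}, on which their analysis of the samples rests, is the estimate
\begin{equation}\label{eq:goal}
\E\|G_k-G_*\|^2=O\Big(\lambda\omega_k+\sup_{i\ge k_0}\E\|\delta_i\|\Big),
\end{equation}
where $G_*$ is the target matrix and $\delta_i$ is the L-BFGS error. The difficulty is that the averaged matrices come from a Markov chain which is itself driven by $G_k$.

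The proof in \cite{WDL} follows the scheme of Benveniste, M\'etivier and Priouret \cite{BMP}, which also underlies the related results \cite{sgldsa,csgld}. A Poisson equation turns the Markov noise into a difference $z_k-z_{k+1}$. The rest of the error recursion is compared with a sequence of the form $\lambda\omega_k+\text{const}$. The differences, however, are treated separately: the recursion is unrolled, the resulting product weights are shown to be monotone, and one sums by parts.

There are other ways to treat Markov noise; see \cite{survey} for a recent survey. Mitra \cite{mitra} gives a short inductive argument, but it uses a mixing time, which the assumptions of \cite{WDL} do not supply. Chen, Devraj, Bu\v{s}i\'c and Meyn \cite{CDBM} split the error into three sequences, for steps proportional to $1/k$. Haque and Maguluri \cite{HM} allow steps $\alpha(k+K)^{-\xi}$, with a separate estimate for each regime of $\xi$. In both of these works the kernel is independent of the iterate and the Poisson solution has second moments, so neither contains \eqref{eq:goal}. Closest to our argument is the perturbed Lyapunov function method \cite{KY}, in which a small correction for the noise is added to the squared error. Haque, Khodadadian and Maguluri \cite{HKM} use such a correction, built from the Poisson equation, for linear recursions on two time scales.

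In this paper, we prove \eqref{eq:goal} by merging that correction with the comparison sequence of \cite{BMP}. Neither device is new. Our observation is that one can compare the error with $b_k\omega_k$, where $b_k=\text{const}-2z_k$, and that the induction then closes with no remainder to estimate. The gains are (1) no recursion is unrolled, so there are no product weights and no summation by parts, (2) all admissible step sizes are covered at once, with no estimate of $|\omega_{k+1}-\omega_k|$, (3) one almost sure bound replaces the trace, determinant, moment and growth estimates of \cite{WDL}. No lemma of \cite{WDL} and no general theorem on stochastic approximation is used.

Two points of scope should be noted. First, the statement in \cite{WDL} also says in words that $G_k$ converges to $G_*$. This has to be read as convergence up to the bias in \eqref{eq:goal}: we prove exact convergence when $\E\|\delta_k\|\to0$, and show that it can fail otherwise. Second, our subject is \eqref{eq:goal}, but we also treat its application to posterior averages \cite[Theorem 2]{WDL}. Under explicit moment conditions we recover the rate printed there, except when both the L-BFGS error and the limiting learning rate are zero. In that case we obtain a slower rate.

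Section \ref{sec:prelim} fixes the notation. Section \ref{sec:method} describes the method and shows that its matrices are bounded. Section \ref{sec:analysis} contains the proof of \eqref{eq:goal} and the application. The example is in Section \ref{sec:example}, and Section \ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

Let $\beta\in\mathbb{R}^d$ be the model parameters, $U$ the negative log posterior, and $\pi\propto e^{-\tau U}$ the target at inverse temperature $\tau$. Let $\tilde U_k$ be the estimate of $U$ from the $k$-th mini-batch, whose gradient is unbiased. SGLD with preconditioners $G_k\succ0$ and learning rates $\epsilon_k>0$ reads
\begin{equation}\label{eq:sgld}
\beta_{k+1}=\beta_k-\epsilon_kG_k\nabla\tilde U_k(\beta_k)+\sqrt{2\epsilon_k\tau^{-1}G_k}\;\zeta_k,\qquad \zeta_k\sim\mathcal N(0,I),
\end{equation}
where all mini-batches and all $\zeta_k$ are independent.

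Denote by $\mathcal F_k$ the history before step $k$, which determines $\beta_k$ and $G_k$, and by $\Pi_G$ the transition kernel, so that
\[
\E[f(\beta_{k+1})\mid\mathcal F_k]=\Pi_{G_k}f(\beta_k).
\]
As in \cite{WDL}, the learning rate is suppressed in this notation: an object indexed by $G_k$ is the one belonging to step $k$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

\section{Main Method}\label{sec:method}

We describe the method in the form analyzed in \cite{WDL}. The normalization and pruning steps of the implementation do not enter that analysis or ours.

\subsection{The online damped L-BFGS algorithm}

Fix a memory size $M$ and constants $\gamma_{\min}>0$ and $0<r<1$. Put
\begin{gather*}
s_j=\beta_{j+1}-\beta_j,\qquad y_j=\nabla\tilde U_j(\beta_{j+1})-\nabla\tilde U_j(\beta_j),\\
\gamma_j=\max\Big\{\frac{|y_j|^2}{s_j^Ty_j},\gamma_{\min}\Big\},\qquad \bar y_j=\theta_jy_j+(1-\theta_j)\gamma_js_j,
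\end{gather*}
where $\theta_j$ is the largest number in $[0,1]$ with $s_j^T\bar y_j\ge r\gamma_j|s_j|^2$.\footnote{This is the damping of \cite{WMGL}. The displayed definitions in \cite{WDL} differ slightly from the ones used in the proofs there, and we follow the proofs. The argument below needs only that $\theta_j\in[0,1]$ and that $\gamma_j$ stays between two positive constants.}
The approximate inverse Hessian $\tilde G_{k+1}$ is obtained from $\gamma_k^{-1}I$ by applying the maps
\begin{equation}\label{eq:bfgs}
X\longmapsto P_jXP_j^T+\frac{s_js_j^T}{s_j^T\bar y_j},\qquad P_j=I-\frac{s_j\bar y_j^T}{s_j^T\bar y_j},
\end{equation}
for $j=\max\{1,k-M+1\},\dots,k$. These maps preserve positive definiteness, because $P_j^Tx=x$ whenever $s_j^Tx=0$.

\begin{assumption}\label{as:hess}
There are constants $0<a\le A<\infty$ such that $aI\preceq\nabla^2\tilde U_k\preceq AI$ on the segment $[\beta_k,\beta_{k+1}]$, for every $k$.
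\end{assumption}

\subsection{Adaptive Hessian approximated SG-MCMC}

Starting from $G_1=I$, the method alternates \eqref{eq:sgld} with
\begin{equation}\label{eq:sa}
G_{k+1}=G_k+\omega_{k+1}(\tilde G_{k+1}-G_k),\qquad 0<\omega_k\le1.
\end{equation}
In particular $G_k\succ0$, and $s_k\ne0$ almost surely. Following \cite{WDL}, we regard $\tilde G_{k+1}$ as an inexact value of a matrix function $g_G(\beta)$ whose mean under $\pi$ is the target $G_*$:
\begin{equation}\label{eq:delta}
\tilde G_{k+1}=g_{G_k}(\beta_{k+1})+\delta_k .
\end{equation}
The error $\delta_k$, written $\delta(M,n,\epsilon_k)$ in \cite{WDL}, accounts for the limited memory and the mini-batches. It has bounded second moments there, and we need only bounded first moments. The random field is $H(\beta,G)=g_G(\beta)-G$ and the mean field is $h(G)=G_*-G$, so that $H-h=g_G-G_*$.

\begin{lemma}\label{lem:ball}
Under Assumption \ref{as:hess}, there is a deterministic ball that almost surely contains $G_*$ and all the matrices $\tilde G_k$ and $G_k$. If $R$ is its diameter, then
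\begin{equation}\label{eq:R}
\|G_k-G_*\|\le R,\qquad \|G_{k+1}-G_k\|\le R\omega_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
We bound the inverse update directly, as in \cite{WMGL}. Widen $[a,A]$ so that it contains $\gamma_{\min}$. We have $y_j=\bar Hs_j$, where $\bar H$ is the mean of $\nabla^2\tilde U_j$ over the segment. Since $\bar H^2\preceq A\bar H$, it follows that $\gamma_j\in[a,A]$. The matrix $\theta_j\bar H+(1-\theta_j)\gamma_jI$, which sends $s_j$ to $\bar y_j$, therefore lies between $aI$ and $AI$. Hence
\[
s_j^T\bar y_j\ge a|s_j|^2,\qquad |\bar y_j|\le A|s_j|.
\]
So \eqref{eq:bfgs} sends a matrix of operator norm $t$ to one of operator norm at most $(1+A/a)^2t+1/a$. It is applied at most $M$ times, starting from $t\le1/a$, so all $\tilde G_k$ lie in a fixed ball. Enlarge the ball to contain $G_1$ and $G_*$. By \eqref{eq:sa} and convexity it contains every $G_k$, and \eqref{eq:R} follows.
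\end{proof}

\section{Convergence analysis}\label{sec:analysis}

We first prove the main theorem and then apply it to the samples.

\subsection{Convergence of the preconditioning matrix}

The two remaining hypotheses are Assumptions 2 and 3 of \cite{WDL}.

\begin{assumption}\label{as:step}
We have $\sum_k\omega_k=\infty$, $\sum_k\omega_k^2<\infty$, and
\[
\liminf_{k\to\infty}\Big(2\frac{\omega_k}{\omega_{k+1}}+\frac{\omega_{k+1}-\omega_k}{\omega_{k+1}^2}\Big)>0 .
\]
\end{assumption}

Take any $c>0$ below this lower limit and multiply by $\omega_{k+1}^2$. Since $\omega_k\to0$, every sufficiently large $k_0$ satisfies
\begin{equation}\label{eq:step}
0\le(1-2\omega_{k+1})\,\omega_k\le\omega_{k+1}-c\,\omega_{k+1}^2\qquad(k\ge k_0).
\end{equation}

\begin{assumption}\label{as:poisson}
The Poisson equation $\mu_G-\Pi_G\mu_G=g_G-G_*$ has a solution $\mu_G$ for each $G$, and for some constant $C$,
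\[
\E\|\Pi_G\mu_G(\beta)\|\le C,\qquad
\E\|\Pi_G\mu_G(\beta)-\Pi_{G'}\mu_{G'}(\beta)\|\le C\,\E\|G-G'\|.
\]
\end{assumption}

As in the proof in \cite{WDL}, the expectations are taken along the run, at $(G,G',\beta)=(G_k,G_{k-1},\beta_k)$. Bounds that hold pointwise in $G,G',\beta$ are a special case.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:hess}--\ref{as:poisson} hold, let $c$ and $k_0$ satisfy \eqref{eq:step}, and put $\Delta=\sup_{i\ge k_0}\E\|\delta_i\|$. Then
\[
\E\|G_k-G_*\|^2\le\lambda\omega_k+R\Delta\qquad(k\ge k_0),
\]
where $\lambda=4CR+\max\{D/c,\,R^2/\omega_{k_0}\}$ and $D=R^2+2CR(1+R)$. If $\E\|\delta_k\|\to0$, then $G_k\to G_*$ in mean square.
\end{theorem}

\begin{proof}
Write $\omega=\omega_{k+1}$ and
\[
E_k=G_k-G_*,\qquad v_k=\Pi_{G_k}\mu_{G_k}(\beta_k),\qquad v_k'=\Pi_{G_k}\mu_{G_k}(\beta_{k+1}),\qquad z_k=\E\langle E_k,v_k\rangle .
\]
By \eqref{eq:sa}, \eqref{eq:delta} and the Poisson equation,
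\begin{equation}\label{eq:rec}
E_{k+1}=E_k+\omega\big(\mu_{G_k}(\beta_{k+1})-v_k'+\delta_k-E_k\big).
\end{equation}
The conditional mean of $\mu_{G_k}(\beta_{k+1})$ given $\mathcal F_k$ is $v_k$. Squaring \eqref{eq:rec} and using \eqref{eq:R}, we get
\begin{equation}\label{eq:square}
\E\|E_{k+1}\|^2\le(1-2\omega)\E\|E_k\|^2+2\omega\,\E\langle E_k,v_k-v_k'\rangle+2\omega R\Delta+R^2\omega^2
\end{equation}
for $k\ge k_0$. By \eqref{eq:R} and Assumption \ref{as:poisson}, we have $|z_k|\le CR$ and
\begin{equation}\label{eq:cross}
\begin{aligned}
\E\langle E_k,v_k-v_k'\rangle
&=z_k-z_{k+1}+\E\langle E_{k+1}-E_k,v_{k+1}\rangle+\E\langle E_k,v_{k+1}-v_k'\rangle\\
&\le z_k-z_{k+1}+CR\,\omega+CR^2\omega .
\end{aligned}
\end{equation}

Now put $e_k=\E\|E_k\|^2-R\Delta$ and $b_k=\lambda-2CR-2z_k$, so that
\[
\max\{D/c,\,R^2/\omega_{k_0}\}\le b_k\le\lambda .
\]
It suffices to show that $e_k\le b_k\omega_k$. This holds at $k_0$, because $e_{k_0}\le R^2$. If it holds at $k$, then
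\begin{align*}
e_{k+1}&\le(1-2\omega)e_k+\omega(b_{k+1}-b_k)+D\omega^2 &&\text{by \eqref{eq:square} and \eqref{eq:cross}}\\
&\le(\omega-c\omega^2)b_k+\omega(b_{k+1}-b_k)+D\omega^2 &&\text{by \eqref{eq:step}}\\
&=b_{k+1}\omega-(cb_k-D)\omega^2\;\le\; b_{k+1}\omega .
\end{align*}
This proves the bound. Since $R$ does not depend on $k_0$, letting $k\to\infty$ and then $k_0\to\infty$ gives the last assertion.
\end{proof}

\subsection{Weak convergence of model parameters}

The proof of \eqref{eq:goal} is complete, and we turn to its application. Let $\epsilon_k$ be nonincreasing. For a test function $\phi$, put
\[
\bar\phi=\int\phi\,d\pi,\qquad S_K=\sum_{k=1}^K\epsilon_k,\qquad \hat\phi=\frac1{S_K}\sum_{k=1}^K\epsilon_k\phi(\beta_k).
\]
The Langevin diffusion with constant preconditioner $G$ has the generator
\[
\mathcal L_G\psi=\langle G,J_\psi\rangle,\qquad J_\psi=\tau^{-1}\nabla^2\psi-\nabla\psi\,\nabla U^T .
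\]
We use the Poisson equation method of \cite{MST,CDC}.

\begin{assumption}\label{as:psi}
For $m=3$ or $m=4$, the equation $\mathcal L_{G_*}\psi=\phi-\bar\phi$ has a solution $\psi\in C^m$ whose derivatives of orders $0,\dots,m$ are bounded by a function $\mathcal V$. On each segment $[x,y]$ we have $\mathcal V\le C'(\mathcal V(x)+\mathcal V(y))$, with a fixed constant $C'$. Each moment of $\mathcal V(\beta_k)$ and of $|\nabla\tilde U_k(\beta_k)|$ is bounded in $k$.
\end{assumption}

Assumption 4 of \cite{WDL} has $m=3$ and asks for fewer moments. The proof there, however, treats the gradient and the derivatives of $\psi$ as bounded, and our moment conditions take the place of that step. Theorem 2 of \cite{WDL} also treats $\sup_{i\ge k_0}\|\delta_i\|$ as a deterministic number, so we work with an almost sure bound on it.

\begin{theorem}\label{thm:weak}
Let Assumptions \ref{as:hess}--\ref{as:psi} hold, and let $\|\delta_i\|\le\Delta_\infty$ almost surely for $i\ge k_0$. Then
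\begin{equation}\label{eq:bias}
|\E\hat\phi-\bar\phi|=O\Big(\frac1{S_K}+\sum_{k=1}^K\frac{\epsilon_k\omega_k^{1/2}}{S_K}+\sum_{k=1}^K\frac{\epsilon_k^{m/2}}{S_K}+\Delta_\infty\Big),
\end{equation}
uniformly in $K$ and for $\Delta_\infty$ in a bounded range. The root mean square error satisfies the same bound, with $\omega_k^{1/4}$ in place of $\omega_k^{1/2}$ and an additional term $S_K^{-1/2}$.
\end{theorem}

\begin{proof}
We first separate the L-BFGS error from the noise. Along the same run, define $\bar E_k$ by $\bar E_{k_0}=E_{k_0}$ and
\[
\bar E_{k+1}=\bar E_k+\omega_{k+1}\big(g_{G_k}(\beta_{k+1})-G_*-\bar E_k\big).
\]
This is \eqref{eq:rec} without $\delta_k$. The difference $E_k-\bar E_k$ is a convex combination of $0,\delta_{k_0},\dots,\delta_{k-1}$, so its norm is at most $\Delta_\infty$. Hence $\|\bar E_k\|\le\bar R$ and $\|\bar E_{k+1}-\bar E_k\|\le\bar R\omega_{k+1}$, where $\bar R=R+2\Delta_\infty$. The proof of Theorem \ref{thm:main} now applies to $\bar E_k$, with the same $v_k,v_k'$ and with $(\bar R,0)$ in place of $(R,\Delta)$. It gives $\E\|\bar E_k\|^2=O(\omega_k)$, and so $\E\|\bar E_k\|^4=O(\omega_k)$ by boundedness. Thus
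\begin{equation}\label{eq:Lq}
(\E\|E_k\|^q)^{1/q}\le O(\omega_k^{1/q})+\Delta_\infty\qquad(q=2,4,\quad k\ge k_0).
\end{equation}

Below, $O(\cdot)$ for random variables is meant in every $L^q$ with $q<\infty$, and products are bounded by H\"older's inequality. In this sense $J_\psi(\beta_k)=O(1)$ and $s_k=O(\epsilon_k^{1/2})$. Given $\mathcal F_k$, the increment $s_k$ has mean $-\epsilon_kG_k\nabla U(\beta_k)$ and second moment $2\epsilon_k\tau^{-1}G_k+O(\epsilon_k^2)$. Its third moments are $O(\epsilon_k^2)$, since odd moments of $\zeta_k$ vanish. Taylor's formula with remainder of order $m$ gives
\[
\E[\psi(\beta_{k+1})\mid\mathcal F_k]-\psi(\beta_k)=\epsilon_k\langle G_k,J_\psi(\beta_k)\rangle+O(\epsilon_k^{m/2}).
\]
Let $N_k=\psi(\beta_{k+1})-\E[\psi(\beta_{k+1})\mid\mathcal F_k]$. Summing and using $\langle G_*,J_\psi\rangle=\phi-\bar\phi$, we obtain
\[
S_K(\hat\phi-\bar\phi)=\psi(\beta_{K+1})-\psi(\beta_1)-\sum_{k=1}^KN_k-\sum_{k=1}^K\epsilon_k\langle E_k,J_\psi(\beta_k)\rangle+O\Big(\sum_{k=1}^K\epsilon_k^{m/2}\Big).
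\]
The boundary terms and the terms with $k<k_0$ are $O(1)$. Taking expectations, and using Cauchy--Schwarz and \eqref{eq:Lq} with $q=2$, proves \eqref{eq:bias}. For the root mean square error, take $L^2$ norms and use $q=4$. The $N_k$ are martingale differences of size $O(\epsilon_k^{1/2})$, so their sum has $L^2$ norm $O(S_K^{1/2})$.
\end{proof}

If $\epsilon_k\to0$ and $S_K\to\infty$, the limiting bias is $O(\Delta_\infty)$, which is the controllable bias asserted in \cite{WDL}. The limiting mean square error is $O(\Delta_\infty^2)$; we do not claim that it vanishes when $\Delta_\infty>0$.

The bound printed in \cite[Theorem 2]{WDL} has $\lambda\omega_k$ and $\epsilon_k^2$ where \eqref{eq:bias} has $\omega_k^{1/2}$ and $\epsilon_k^{m/2}$. Its derivation applies the estimate for $\E\|E_k\|^2$ to $\E\|E_k\|$ without taking a square root; the analogous result in \cite{csgld} keeps the root. As an estimate in $K$, the printed bound nevertheless follows from \eqref{eq:bias}, already with $m=3$, in two cases.
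\begin{enumerate}
\item If $\lim\epsilon_k>0$, then $\omega_k^{1/2}+\epsilon_k^{1/2}=O(\epsilon_k)$.
\item If $\epsilon_k\to0$ and $\Delta_\infty>0$, then $\omega_k^{1/2}+\epsilon_k^{1/2}\le\Delta_\infty$ for all but finitely many $k$, and the exceptions contribute $O(1/S_K)$.
\end{enumerate}
The coefficient of $\Delta_\infty$ is at most doubled, while the other constants now depend on $\lim\epsilon_k$ or on $\Delta_\infty$. In the remaining case $\Delta_\infty=\lim\epsilon_k=0$ we prove only \eqref{eq:bias}.

\section{A Gaussian example}\label{sec:example}

We show that Assumptions \ref{as:hess}--\ref{as:poisson} alone do not imply $G_k\to G_*$. Let $d=1$ and $\tilde U_k(\beta)=h_k\beta^2/2$, where the $h_k$ are independent and uniform on $\{1,3\}$. Then $U(\beta)=\beta^2$ and Assumption \ref{as:hess} holds. Take $\omega_k=1/k$, for which the lower limit in Assumption \ref{as:step} equals $1$. Let $g_G$ be the exact inverse Hessian, so that $g_G\equiv G_*=1/2$ and Assumption \ref{as:poisson} holds with $\mu_G=0$.

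With $\gamma_{\min}\le1$ we have $\gamma_k=h_k$ and $\bar y_k=h_ks_k$. In one dimension $P_k=0$, so $\tilde G_{k+1}=1/h_k$. By the law of large numbers,
\[
G_k=\frac1k\Big(1+\sum_{j<k}\frac1{h_j}\Big)\longrightarrow\frac23\ne G_*\qquad\text{almost surely}.
\]
The bias term in Theorem \ref{thm:main} is therefore necessary.

\section{Conclusion}\label{sec:conclusion}

The mean square bound of Wang, Deng and Lin follows from two facts. The preconditioner is an average of uniformly bounded matrices, and the step size condition propagates the inequality $e_k\le b_k\omega_k$ once $b_k$ includes the Poisson correction. The L-BFGS construction enters only through Lemma \ref{lem:ball}, so the same proof applies to any running average of bounded preconditioners that satisfies Assumptions \ref{as:step} and \ref{as:poisson}. As in \cite{WDL}, Assumption \ref{as:poisson} is taken as a hypothesis. It is restrictive when the learning rate tends to zero, and weakening it in that regime is a natural next step.

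\end{document}
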